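# The Minimal Size of Projection Neural Networks with Affine Output for Sparse Regression with Cardinality Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection neural network of Li and Bian for cardinality-penalized regression represents $n$ signed variables by $2n$ neurons. We determine how far this number can be reduced when the state lies in a box, the output is affine in the state, and the energy is the loss plus a differentiable penalty fixed in advance. A network is called exact for a loss if some local minimizer of its energy outputs a global minimizer of the regression problem. Suppose there are $n_1$ bounded nonnegative, $n_2$ bounded signed and $n_3$ unconstrained variables. We prove that exactness on a bounded family of least-squares losses with orthogonal design requires $n_1+2n_2+\lceil 3n_3/2\rceil$ neurons. We construct a network of this size that is exact for all smooth convex losses obeying given bounds on the gradient and on a minimizer. Thus, in this class, doubling is optimal when two-sided bounds can be active, while the unconstrained problem needs exactly $\lceil 3n/2\rceil$ neurons. If only unconstrained problems with $k$-sparse minimizers are required, where $2\le k\le \sqrt n/\log_2 n$, the minimal size lies between $n+\Omega(k\log n)$ and $n+O(k^2\log^5 n)$.

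## 1. Introduction

Sparse regression seeks a good fit to data with few nonzero coefficients, and it underlies variable selection and compressed sensing. Its most direct formulation penalizes the number $\|x\|_0$ of nonzero entries. We consider

$$\min_{x\in\mathcal X}\ F(x):=f(x)+\lambda\|x\|_0, \tag{1}$$

where $\lambda>0$ and $f:\mathbb R^n\to\mathbb R$ is convex with locally Lipschitz gradient. The indices are partitioned into sets $\Pi_1,\Pi_2,\Pi_3$ of sizes $n_1,n_2,n_3$, and

$$\mathcal X=\{x\in\mathbb R^n:\ 0\le x_i\le u_i\ (i\in\Pi_1),\ \ -l_i\le x_i\le u_i\ (i\in\Pi_2)\}$$

with finite positive bounds. The variables in $\Pi_3$ are unconstrained. With $n_3=n$ and $f(x)=\|Ax-b\|^2$, problem (1) is penalized best subset selection. Problems of this kind are NP-hard [2].

Li and Bian [1] treated the case $n_1=n$ by a projection neural network with $n$ neurons. They replaced $\|x\|_0$ by a penalty with Lipschitz gradient, so their network is an ordinary differential equation. It still produces exact zeros in the limit, because zero is an endpoint of the range of each neuron. For signed variables they wrote $x=x_+-x_-$ and used $2n$ neurons. The remark closing their Section 5 asserts that a differential equation cannot dispense with this reformulation. The reason offered is that the symmetric version of their penalty is not differentiable.

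That argument concerns one penalty and gives no lower bound on the number of neurons, which is a basic measure of the cost of a circuit. One could use a nonseparable penalty, let a neuron feed several outputs, or create zeros at both ends of its range. We ask how many neurons are needed when all of this is allowed.

Several other formulations are known. The exact relaxations in [3, 4] keep $n$ variables but have a kink at zero, and the later network in [5] is a differential inclusion. Locally competitive algorithms [6] have $n$ states and a nonlinear thresholding output. Smooth nonlinear parametrizations [8, 9] give up the convexity of the loss, and the reformulation in [10] adds $n$ variables with complementarity constraints. Among formulations with a box, an affine output and a differentiable penalty, the smallest that we know of is the splitting used in [1] and, for the $\ell_1$ penalty, in [7].

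A textbook device in linear programming writes all free variables as $x_i=\xi_i-y$ with one shared nonnegative $y$. Our construction starts from this idea, but the sharing has to be limited, since a differentiable penalty can hold an output at zero only by saturating every neuron that feeds it. Our lower bound is in the spirit of extension complexity [11]. That theory counts the inequalities in linear formulations and does not apply to a nonconvex penalty.

Our results concern networks with a box, an affine output and a differentiable penalty, with exactness understood as in Definition 2.

- We construct a network with
$$N^*=n_1+2n_2+\lceil 3n_3/2\rceil \tag{2}$$
neurons. Given bounds on $\nabla f$ and on a global minimizer, its energy has the same minimum as (1). As in [1], each accumulation point gives, after a correction when needed, a local minimizer of $F$ on the output range.
- No network with fewer than $N^*$ neurons is exact on the least-squares family (9). So the $2n$ neurons of [1] are optimal when two-sided bounds can be active, and $\lceil 3n/2\rceil$ is optimal without constraints.
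- For unconstrained problems with $k$-sparse minimizers and $2\le k\le\sqrt n/\log_2n$, the number of neurons beyond $n$ is $\Omega(k\log n)$ and $O(\min\{k^3\log n,\ k^2\log^5n\})$. We do not determine the exact power of $k$.

Section 2 defines the class of networks, and Section 3 constructs the smoothing function. Section 4 presents the network and the matching lower bound. Section 5 treats $k$-sparse minimizers, and Section 6 gives a small example.

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, $z_\Gamma$ for the subvector indexed by $\Gamma$, and $P_Z$ for the Euclidean projection onto $Z$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Preliminaries

**Definition 1.** A *box network* with $N$ neurons consists of a box $Z=\prod_{j=1}^N[0,w_j]$ with $w_j>0$, an affine output $\pi(z)=Mz+c\in\mathbb R^n$, and a differentiable penalty $R:Z\to\mathbb R$. For a loss $f$, its energy and dynamics are

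$$E(z)=f(\pi(z))+\lambda R(z),\qquad \dot z=\gamma\big[-z+P_Z(z-\nabla E(z))\big], \tag{3}$$

where $\gamma>0$. Neuron $j$ *feeds* output $i$ if $M_{ij}\ne0$. It is *saturated* at $z$ if $z_j\in\{0,w_j\}$.

The network of [1] has this form when its smoothing parameter is set to its positive limit. Affine outputs are the only ones for which $f\circ\pi$ is convex for every convex $f$, as one sees by taking $f(x)=\pm x_i$.

**Definition 2.** A box network is *exact* for $f$ if $E$ has a local minimizer $z$ on $Z$ such that $\pi(z)$ is a global minimizer of (1). It is exact on a family of losses if the same $Z,\pi,R$ are exact for each member.

This is a weak requirement. The energy may have other local minimizers, and $\pi(Z)$ need not lie in $\mathcal X$.

**Proposition 1** (cf. [1, Theorem 1 and Lemma 1]). If $\nabla E$ is Lipschitz on $Z$, then each initial point in $Z$ gives a unique solution $z:[0,\infty)\to Z$ of (3). Along it, $\frac{d}{dt}E\le-\|\dot z\|^2/\gamma$, and every accumulation point is an equilibrium.

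*Proof.* Replacing $\nabla E(z)$ by $\nabla E(P_Zz)$ gives a globally Lipschitz field. Variation of constants writes $z(t)$ as an average of points of $Z$. The variational inequality for $P_Z$ gives the energy estimate. Hence $\|\dot z\|^2$ is integrable, and since it is Lipschitz in $t$, it tends to zero. ∎

In particular, an asymptotically stable equilibrium is a local minimizer of $E$. A network that outputs a global minimizer of (1) at such an equilibrium is therefore exact.

**Proposition 2** ([12, Lemma 10.12]). For integers $1\le t<m$, there are at least $(m/4t)^{t/2}$ subsets of $[m]$ of size $t$ whose pairwise intersections have size less than $t/2$.

We use the scalar smoothing function of [1],

$$\theta(s)=\begin{cases}3s/(2\mu), & s<\mu/3,\\ 1-9(s-\mu)^2/(8\mu^2), & \mu/3\le s\le\mu,\\ 1,& s>\mu,\end{cases}$$

with a fixed $\mu>0$. It is concave and nondecreasing, its derivative is Lipschitz, and $\theta(s)\ge s/\mu$ on $[0,\mu]$.

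## 3. Smoothing function of $\|Mz\|_0$ on a box

In this section $\pi(z)=Mz$, where $M$ has entries in $\{-1,0,1\}$ and $MZ\subseteq\mathcal X$. Let $\Gamma_i$ be the set of neurons feeding output $i$. The saturated configurations that make this output zero are

$$V_i=\Big\{p\in\prod_{j\in\Gamma_i}\{0,w_j\}:\ \sum_{j\in\Gamma_i}M_{ij}p_j=0\Big\}.$$

This set contains $0$. Define

$$d_i(z)=\min_{p\in V_i}\|z_{\Gamma_i}-p\|_1,\qquad R(z)=\sum_{i=1}^n\theta(d_i(z)). \tag{4}$$

Note that $d_i(z)\ge|(Mz)_i|$. Put $g(z)=f(Mz)$ and

$$I(z)=\{i:d_i(z)=0\},\qquad J(z)=\{i:0<d_i(z)<\mu\}.$$

**Assumption 1.** For some $L>0$, we have $\|\nabla g\|_\infty\le L$ on $Z$ and

$$0<\mu<\min\Big\{\tfrac12\min_jw_j,\ \lambda/L,\ \sqrt\lambda\Big\}.$$

**Proposition 3.** Under Assumption 1, the following hold.

(i) $R$ has a Lipschitz gradient on $Z$.

(ii) If $J(z)=\emptyset$, then $E(z)=g(z)+\lambda(n-|I(z)|)\ge F(Mz)$.

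(iii) Starting from $z\in Z$, repeatedly choose $i\in J(z)$ and replace $z_{\Gamma_i}$ by its nearest point in $V_i$. After at most $n$ steps this gives a point $\hat z$ with $J(\hat z)=\emptyset$. Each step strictly decreases $E$.

*Proof.* See Appendix A.

We call $\hat z$ a *rounding* of $z$. We call $z\in Z$ a *pinned lift* of $x$ if $Mz=x$ and $d_i(z)=0$ whenever $x_i=0$. Equivalently, every neuron feeding a zero entry of $x$ is saturated. A pinned lift satisfies $E(z)\le F(x)$.

**Proposition 4.** Let Assumption 1 hold, and let $z$ be a pinned lift of $x$.

(i) If $x$ is a global minimizer of (1), then $E(z)=\min_ZE=F(x)$, and every global minimizer of $E$ outputs a global minimizer of (1).

(ii) If $x$ is a local minimizer of (1) whose nonzero entries exceed $\mu$ in modulus, then $z$ is a local minimizer of $E$.

*Proof.* For $z'\in Z$ with rounding $\hat z'$, Proposition 3 gives

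$$E(z')\ge E(\hat z')\ge F(M\hat z'). \tag{5}$$

In case (i), the right side is at least $F(x)\ge E(z)$. A global minimizer $z'$ of $E$ must have $J(z')=\emptyset$, so $F(Mz')\le E(z')=F(x)$.

In case (ii), let $z'$ be close to $z$. If $x_i\neq0$, then $d_i(z')>\mu$. If $x_i=0$, the point of $V_i$ nearest to $z'_{\Gamma_i}$ is $z_{\Gamma_i}$. So rounding only replaces coordinates of $z'$ by those of $z$, and $\hat z'$ stays close to $z$. The right side of (5) is again at least $F(x)\ge E(z)$. ∎

## 4. Neural network

### 4.1. A network with $N^*$ neurons

Fix $w>0$, and divide $\Pi_3$ into $\lceil n_3/2\rceil$ groups $G$ of size at most two. With the state $z=(\xi,y)$, define

$$\begin{aligned}
x_i&=\xi_i, && \xi_i\in[0,u_i], && i\in\Pi_1,\\
x_i&=\xi_i-y_i, && \xi_i\in[0,u_i],\ y_i\in[0,l_i], && i\in\Pi_2,\\
x_i&=\xi_i-y_G, && \xi_i,\,y_G\in[0,w], && i\in G\subseteq\Pi_3.
\end{aligned} \tag{6}$$

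The proposed network is (3) with output (6) and penalty (4). It has $N^*$ neurons. For $i\in G$, the penalty term is

$$\theta(d_i(z))=\theta(\xi_i+y_G)+\theta(2w-\xi_i-y_G)-1. \tag{7}$$

Thus a zero can be held at either end of the range. Each neuron feeds at most two outputs, so one may take $L=2L_f$ for any positive bound $L_f$ on $\|\nabla f\|_\infty$ over $MZ$. Put

$$\mathcal X_w=\{x\in\mathcal X:\ |x_i|\le w/2\ \text{ for } i\in\Pi_3\}.$$

**Theorem 1.** Every $x\in\mathcal X_w$ has a pinned lift for (6). Consequently, under Assumption 1:

(i) if (1) has a global minimizer in $\mathcal X_w$, then the network is exact, $\min_ZE=\min_{\mathcal X}F$, and every global minimizer of $E$ outputs a global minimizer of (1);

(ii) every local minimizer of (1) in $\mathcal X_w$ whose nonzero entries exceed $\mu$ in modulus is the output of a local minimizer of $E$.

*Proof.* On $\Pi_1$ take $\xi_i=x_i$, and on $\Pi_2$ take the positive and negative parts of $x_i$. For a group $G$, put

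$$y_G=\begin{cases}0 & \text{if } x_G\ge0,\\ w & \text{if } x_G\le0 \text{ and } x_G\ne0,\\ w/2 & \text{otherwise,}\end{cases}\qquad \xi_i=x_i+y_G\quad(i\in G).$$

All these values lie in $[0,w]$. In the first two cases, $x_i=0$ implies $\xi_i=y_G\in\{0,w\}$. In the third case the group has one positive and one negative entry, so it contains no zero. Now apply Proposition 4. ∎

### 4.2. Properties of the accumulation points and their correction

By Propositions 1 and 3, the network has a unique global solution from every initial point in $Z$. The trapping argument of [1, Lemma 2] survives the sharing of neurons.

**Lemma 1.** Under Assumption 1, for each $i$, either $d_i(z(t))\ge\mu/3$ for all $t$, or $d_i(z(t))$ and the $i$th output tend to zero exponentially. In particular, $I(\bar z)$ is the same for all accumulation points $\bar z$ of a trajectory.

*Proof.* See Appendix B.

The correction also follows [1]. We round an accumulation point $\bar z$ to $\hat z$ and minimize the convex function $g$ over the face

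$$Z(\hat z)=\{z\in Z:\ z_{\Gamma_i}=\hat z_{\Gamma_i}\ \text{ for all } i\in I(\hat z)\}. \tag{8}$$

This is a smooth convex problem on a box, to which the correction network of [1, Section 4.3] applies.

**Theorem 2.** Let Assumption 1 hold, let $\bar z$ be an accumulation point of a trajectory of the proposed network, and let $z^*$ minimize $g$ on (8). Then $x^*=Mz^*$ is a local minimizer of $F$ on $MZ$, and $F(x^*)\le E(z(0))$. If $J(\bar z)=\emptyset$, one may take $z^*=\bar z$. If $|x_i^*|<w/2$ for all $i\in\Pi_3$, then $x^*$ is a local minimizer of (1).

*Proof.* Let $x\in MZ$ be close to $x^*$. Its support contains that of $x^*$. If it is larger, then $F(x)>F(x^*)$ by continuity of $f$.

Suppose the supports are equal. We show that $x\in MZ(\hat z)$, working separately on each group and on each index of $\Pi_1\cup\Pi_2$. The claim is immediate for a block that lies inside $I(\hat z)$ or is disjoint from it. In the remaining case, $G=\{i,h\}$ with $i\in I(\hat z)$ and $h\notin I(\hat z)$. Then $y_G$ is fixed at $0$ or $w$, and output $h$ ranges over $[0,w]$ or $[-w,0]$. This interval contains $x_h^*$. It also contains $x_h$, which has the same sign and modulus at most $w$. Hence $f(x)\ge f(x^*)$, and $x^*$ is a local minimizer on $MZ$.

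Next, Propositions 1 and 3 give

$$F(x^*)\le g(\hat z)+\lambda(n-|I(\hat z)|)=E(\hat z)\le E(\bar z)\le E(z(0)).$$

If $J(\bar z)=\emptyset$, then $\hat z=\bar z$, and $\partial_jR(\bar z)=0$ for every neuron $j$ that is free in (8). The equilibrium equations for these neurons are the optimality conditions for $g$ on (8). The last assertion follows from $\mathcal X_w\subseteq MZ$. ∎

### 4.3. A matching lower bound

We now consider an arbitrary box network. Fix $0<\tau<\rho$ such that all the bounds $l_i,u_i$ lie in $(\tau,\rho)$. The test family is

$$\mathcal T=\big\{f_b(x)=\lambda\tau^{-2}\|x-b\|^2:\ \|b\|_\infty\le\rho\big\}. \tag{9}$$

Call $x\in\mathcal X$ *admissible* if each nonzero entry has modulus in $(\tau,\rho]$. Let $T(x)$ be the set of indices at which $x_i$ is zero or equals a bound. A network *retains* an admissible $x$ if it is exact for every $f_b\in\mathcal T$ for which $x$ is the unique global minimizer of (1).

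**Lemma 2.** (i) If a box network retains $x$, then there is $z\in Z$ with $\pi(z)=x$ at which every neuron feeding an output in $T(x)$ is saturated.

(ii) Suppose it retains every admissible vector with one nonzero entry. Then $r=N-n\ge0$. After rescaling, reflecting and reordering the neurons, the state is $(\xi,y)\in[0,1]^n\times[0,1]^r$ and

$$\pi_i(\xi,y)=m_i\big(\xi_i-v_i(y)\big),\qquad i\in[n], \tag{10}$$

where $m_i>0$ and $v_i$ is affine.

*Proof.* See Appendix C.

This reduces the question to a property of affine forms $v$ on $[0,1]^r$. A variable *occurs* in $v$ if its coefficient is nonzero. We say that $v$ is *saturated* at $y$ if all variables occurring in it lie in $\{0,1\}$. We use two kinds of forms, each with its own symbols.

| Kind of form | Symbol | Requirement on $y$ |
|---|---|---|
| free | $+$ | $v(y)<1$ |
| free | $-$ | $v(y)>0$ |
| free | $0$ | $v$ is saturated and $v(y)\in\{0,1\}$ |
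| bounded | $\mathsf A$ | $v$ is saturated and $v(y)\in A_v$ |
| bounded | $\mathsf B$ | $v$ is saturated and $v(y)\in B_v$ |

Here $A_v$ and $B_v$ are disjoint subsets of $\mathbb R$. A *pattern* assigns a symbol to each form. A point $y\in[0,1]^r$ *serves* the pattern if it meets all the requirements.

**Lemma 3.** If every pattern on $n_2$ bounded and $n_3$ free forms in $r$ variables is served, then $2n_2+n_3\le2r$.

*Proof.* See Appendix D.

Counting vertices of the cube does not by itself prove Lemma 3, because a pattern may be served at a fractional point, as in Theorem 1. The proof constructs a random pattern that can be served only at vertices and is still unlikely to be served by any given vertex.

**Theorem 3.** The minimal number of neurons of a box network that is exact on $\mathcal T$ is $N^*=n_1+2n_2+\lceil3n_3/2\rceil$.

*Proof.* Take $w=2\rho$ in (6). For every loss in $\mathcal T$, problem (1) has a global minimizer in $\mathcal X_w$, and the gradients of these losses are uniformly bounded on $MZ$. So one value of $\mu$ suits the whole family, and Theorem 1 gives the upper bound.

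Conversely, an exact network retains every admissible vector, so it has the form (10). For $i\in\Pi_2$, the numbers $u_i$ and $u_i+l_i$ cannot both equal $m_i$. We may therefore choose distinct $\alpha_i,\beta_i\in\{-l_i,0,u_i\}$ with $|\alpha_i-\beta_i|\ne m_i$. Regard $v_i$ as a bounded form with the disjoint sets

$$A_{v_i}=\{-\alpha_i/m_i,\ 1-\alpha_i/m_i\},\qquad B_{v_i}=\{-\beta_i/m_i,\ 1-\beta_i/m_i\}.$$

For $i\in\Pi_3$, regard $v_i$ as a free form.

Given a pattern, let $x_i$ be $\alpha_i,\beta_i,\rho,-\rho$ or $0$ according as its symbol is $\mathsf A,\mathsf B,+,-$ or $0$. Put $x_i=0$ on $\Pi_1$. This vector is admissible, so Lemma 2(i) gives a state $(\xi,y)$ with $v_i(y)=\xi_i-x_i/m_i$ for all $i$. For $i\in T(x)$, the form $v_i$ is saturated and $\xi_i\in\{0,1\}$. For the other indices, $\xi_i\in[0,1]$ gives the required strict inequality. Thus $y$ serves the pattern, and Lemma 3 yields $N-n\ge n_2+\lceil n_3/2\rceil$. ∎

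**Remark 1.** The lower bound allows arbitrary real weights and any differentiable penalty, however costly to evaluate. It does not cover nonlinear outputs, nonsmooth penalties, state sets other than boxes, or primal–dual networks whose equilibria are saddle points.

## 5. Extension to problems with $k$-sparse minimizers

Let $\mathcal X=\mathbb R^n$, and let $\mathcal T_k$ consist of those $f_b\in\mathcal T$ for which at most $k$ entries of $b$ have modulus at least $\tau$. Let $N_k$ be the minimal size of a box network that is exact on $\mathcal T_k$.

Call a family of subsets of $[n]$ *$k$-separating* if, for all disjoint $P,Q\subseteq[n]$ with $|P|+|Q|\le k$, it has pairwise disjoint members whose union contains $Q$ and misses $P$. Such families come from the perfect hashing schemes of Fredman, Komlós and Szemerédi [14].

**Lemma 4.** For $2\le k\le n$, there is a $k$-separating family with $O(\min\{k^3\log n,\ k^2\log^5n\})$ members.

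*Proof.* See Appendix E.

**Lemma 5.** Let $n\ge2$ and $2\le k\le\sqrt n/\log_2n$. Suppose that on $n$ free forms in $r$ variables, every pattern with at most $k$ nonzero symbols is served. Then $r+1\ge\frac1{20}k\log_2n$.

*Proof.* See Appendix F.

**Theorem 4.** For $n\ge2$ and $2\le k\le\sqrt n/\log_2n$,

$$\tfrac1{40}\,k\log_2n\ \le\ N_k-n\ \le\ O\big(\min\{k^3\log n,\ k^2\log^5n\}\big).$$

For each $w>0$, the network giving the upper bound can be chosen exact for every loss that satisfies Assumption 1 and for which (1) has a global minimizer $x$ with $\|x\|_0\le k$ and $\|x\|_\infty\le w$.

*Proof.* Let $B\in\{0,1\}^{n\times r}$ be the incidence matrix of the family in Lemma 4. Take $Z=[0,w]^{n+r}$, the output $\xi-By$, and the penalty (4). Given $x$ as in the statement, let $P$ and $Q$ index its positive and negative entries. Set $y_j=w$ for the members chosen for $(P,Q)$, and $y_j=0$ for the others. Then $By\in\{0,w\}^n$ equals $0$ on $P$ and $w$ on $Q$. So $(x+By,\,y)$ is a pinned lift of $x$, and Proposition 4(i) applies. Taking $w=\rho$ and a sufficiently small $\mu$ covers $\mathcal T_k$.

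Conversely, a network exact on $\mathcal T_k$ retains every admissible $k$-sparse vector. As in Theorem 3, the forms in (10) serve every pattern with at most $k$ nonzero symbols. A constant form cannot meet all three requirements, so $r\ge1$. Hence $r\ge(r+1)/2$, and Lemma 5 gives the lower bound. ∎

In particular, $N_k-n$ has order $\log n$ for each fixed $k\ge2$, and $N_k=(1+o(1))n$ when $2\le k\le\sqrt n/\log_2^3n$.

## 6. Test example

The following example can be checked by hand. Let $\mathcal X=\mathbb R^2$, $\lambda=1$ and $f(x)=\|x-b\|^2$ with $\|b\|_\infty\le3$. Network (6) has three neurons, and Assumption 1 holds with $w=6$, $L=36$ and $\mu=1/40$.

| $b$ | Minimizer of (1) | A global minimizer $(\xi_1,\xi_2,y)$ of $E$ | Common value |
|---|---|---|---|
| $(2,\ 1/2)$ | $(2,0)$ | $(2,0,0)$ | $5/4$ |
| $(-2,\ 1/2)$ | $(-2,0)$ | $(4,6,6)$ | $5/4$ |
| $(2,\ -2)$ | $(2,-2)$ | $(5,1,3)$ | $2$ |

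The zero is held at the lower end of the range in the first row and at the upper end in the second. In the third row the shared neuron cannot be saturated. By Lemma 2, it could therefore not also feed a third output that has to remain zero.

## 7. Conclusions

For projection networks with a box, an affine output and a differentiable penalty, exactness on the family (9) costs one neuron for each bounded nonnegative variable, two for each bounded signed variable, and three for each pair of unconstrained variables. The same number suffices for all smooth convex losses with given bounds on the gradient and on a minimizer. Within this class, the splitting of [1] is therefore optimal when two-sided bounds can be active, and it can be improved by a quarter, up to rounding, when there are no bounds. For $k$-sparse minimizers in the range of Theorem 4, it remains open whether the number of extra neurons grows linearly in $k$, quadratically, or at an intermediate rate.

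## Appendix A. Proof of Proposition 3

(i) For $p\in V_i$, the function $\delta_p(z)=\|z_{\Gamma_i}-p\|_1$ is affine on $Z$, since each $p_j$ is an endpoint of $[0,w_j]$. Distinct points of $V_i$ are more than $2\mu$ apart, so at most one of them has $\delta_p(z)<\mu$. Therefore

$$\theta(d_i(z))=1-\sum_{p\in V_i}\big(1-\theta(\delta_p(z))\big), \tag{11}$$

which has a Lipschitz gradient.

(ii) The $i$th term of $R$ is $0$ for $i\in I(z)$ and $1$ otherwise. Moreover, $(Mz)_i=0$ for $i\in I(z)$.

(iii) Consider a step for $i\in J(z)$ with nearest point $p\in V_i$. It moves $z$ by $d_i(z)$ in the $\ell_1$ norm, so $g$ increases by at most $Ld_i(z)$. The $i$th term of $\lambda R$ decreases by at least $\lambda d_i(z)/\mu>Ld_i(z)$.

No other term increases. This is clear for an index $h$ with $d_h(z)\ge\mu$, because $\theta\le1$. If $d_h(z)<\mu$, let $p'\in V_h$ be the nearest point. For $j\in\Gamma_i\cap\Gamma_h$ we have $|p_j-p_j'|<2\mu<w_j$, so $p_j=p_j'$. Thus $d_h$ does not increase.

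It follows that $E$ strictly decreases and $I(z)$ strictly grows at each step. ∎

## Appendix B. Proof of Lemma 1

Suppose $\delta_p(z)<\mu/3$ for some $p\in V_i$, and let $j\in\Gamma_i$ with $p_j=0$. By (11), output $i$ contributes $3/(2\mu)$ to $\partial_jR(z)$. Any other nonzero contribution comes from some $p'\in V_h$ with $j\in\Gamma_h$ and $\delta_{p'}(z)<\mu$. Then $p_j'=0$, so that contribution is positive. By Assumption 1,

$$z_j-\partial_jE(z)\le\frac\mu3+L-\frac{3\lambda}{2\mu}<0.$$

Hence $\dot z_j=-\gamma(z_j-p_j)$. The case $p_j=w_j$ is symmetric.

So $\frac{d}{dt}\delta_p=-\gamma\delta_p$ whenever $\delta_p<\mu/3$. Once this inequality holds it persists, and $d_i$ decays exponentially. The output does too, because $|(Mz)_i|\le d_i(z)$. ∎

## Appendix C. Proof of Lemma 2

(i) Write $T=T(x)$. Let $\mathcal B$ be the set of $b$ such that $b_i=x_i$ for $i\notin T$, and such that for $i\in T$ the entry $b_i$ lies in $(-\tau,\tau)$, $(u_i,\rho)$ or $(-\rho,-l_i)$ according as $x_i$ is $0$, $u_i$ or $-l_i$.

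For $b\in\mathcal B$, the vector $x$ is the unique global minimizer of (1). Indeed, the problem separates, and in each coordinate one compares $b_i^2$ with $(s-b_i)^2+\tau^2$ over feasible $s\ne0$. At an upper bound, for example, $b_i>u_i>\tau$ gives $(b_i-u_i)^2+\tau^2<b_i^2$.

So the energy $E_b$ of $f_b$ has a local minimizer $z_b$ with $\pi(z_b)=x$. If $T=\emptyset$, we are done. Otherwise choose, from a fixed countable base of $\mathbb R^N$, an open set $U_b\ni z_b$ such that $z_b$ minimizes $E_b$ on $U_b\cap Z$. Countably many proper affine subspaces cannot cover a nonempty open subset of $\mathbb R^T$. Hence for some $U$, the vectors $b_T$ with $U_b=U$ affinely span $\mathbb R^T$. Let $\mathcal B'=\{b\in\mathcal B:U_b=U\}$.

For $b,b'\in\mathcal B'$ we have $E_b(z_b)\le E_b(z_{b'})$. The two states have the same output, so $R(z_b)\le R(z_{b'})$. By symmetry, equality holds. Fix one of these states and call it $z$. Then $z$ minimizes $E_b$ on $U\cap Z$ for every $b\in\mathcal B'$. If neuron $j$ is not saturated at $z$, it follows that

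$$2\tau^{-2}\sum_{i\in T}M_{ij}(x_i-b_i)+\partial_jR(z)=0\qquad\text{for all } b\in\mathcal B'.$$

The spanning property gives $M_{ij}=0$ for all $i\in T$.

(ii) Fix $i$. For infinitely many $t$, the vector $x=te_i$ is admissible with $T(x)=[n]\setminus\{i\}$. States in which all neurons with a nonzero column of $M$ are saturated produce only finitely many outputs. So for some $t$, the state from (i) has an unsaturated neuron with a nonzero column. By (i), this column is a multiple of $e_i$.

Choose one such neuron for each $i$ and call it $\xi_i$. These $n$ neurons are distinct. Rescale all ranges to $[0,1]$, and replace $\xi_i$ by $1-\xi_i$ if its coefficient is negative. This gives (10). ∎

## Appendix D. Proof of Lemma 3

Take a counterexample with $r$ minimal, so that

$$n_3\ge2(r-n_2)+1. \tag{12}$$

Let $C_0$ be the set of variables occurring in bounded forms. These variables are binary at every serving point, and the $2^{n_2}$ choices of symbols on the bounded forms require distinct values of $y_{C_0}$. Hence $|C_0|\ge n_2$.

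Every variable outside $C_0$ occurs in at least three free forms. Otherwise we could delete it together with the at most two forms containing it. All patterns on the remaining forms would still be served and (12) would still hold, contrary to minimality.

*Step 1: selecting forms.* Start with $C=C_0$. As long as some free form contains at least two variables outside $C$, select it and add all its variables to $C$. Suppose $a$ forms are selected. At the end put $c=|C|$ and $s=r-c$. Then

$$c\ge n_2+2a, \tag{13}$$

and every form contains at most one variable outside $C$. For each of the $s$ variables outside $C$, choose three free forms containing it. These triples are pairwise disjoint and contain no selected form.

*Step 2: a random pattern.* Make the following choices independently.

- Each bounded form receives a uniformly random symbol.
- Each selected form receives $0$.
- Each triple receives, uniformly at random, one of the $12$ patterns with exactly one $0$.
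- Each of the other $n_3-a-3s$ free forms receives a uniformly random symbol.

In every outcome, each variable occurs in a form that is required to be saturated. So every serving point belongs to

$$Y=\{y\in\{0,1\}^r:\ v(y)\in\{0,1\}\text{ for every selected form } v\}.$$

*Step 3: counting $Y$.* An affine form in two variables with both coefficients nonzero takes at least three values on $\{0,1\}^2$. It therefore lies in $\{0,1\}$ at no more than three of the four points. This is the simplest case of the Littlewood–Offord–Erdős bound [13]. Each selected form has two variables that occur in no earlier selected form. Exposing a uniformly random vertex in the order of selection gives

$$|Y|\le2^r(3/4)^a.$$

*Step 4: the chance that a fixed $y\in Y$ serves the pattern.* The requirement of a bounded form is met with probability at most $1/2$.

A free form with value in $\{0,1\}$ accepts the symbol $0$ and exactly one sign. A free form with any other value does not accept $0$. So a uniformly random symbol is accepted with probability at most $2/3$.

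If exactly $j$ forms of a triple have values in $\{0,1\}$, the triple accepts at most $j\,2^{3-j}\le4$ of its $12$ patterns. Its requirement is therefore met with probability at most $1/3$.

Every outcome is served by some point of $Y$. The union bound and (12) give

$$1\le 2^{c+s}\Big(\frac34\Big)^{a}\,2^{-n_2}\,3^{-s}\Big(\frac23\Big)^{n_3-a-3s}\le 2^{c-n_2}\Big(\frac34\Big)^{a}\Big(\frac23\Big)^{2(c-n_2)+1-a}=\frac23\Big(\frac89\Big)^{c-n_2-a}.$$

By (13), the last expression is at most $2/3$, a contradiction. ∎

## Appendix E. Proof of Lemma 4

Put $H=\lceil k\log_2n\rceil$. A uniformly random map $[n]\to[k^2]$ fails to be injective on a given $k$-set with probability at most $1/2$. Since $\binom nk2^{-H}<1$, there are $H$ maps such that every $k$-set is mapped injectively by one of them. Their fibers form a $k$-separating family: choose a map that is injective on $P\cup Q$, and take the fibers meeting $Q$. This family has at most $k^2H=O(k^3\log n)$ members.

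For the second bound, put $t=\lceil\log_2k\rceil+2$, so that $t!\ge2k$. If $t\ge k$, the first bound suffices. Otherwise, a random map $[n]\to[k]$ sends at least $t$ points of a given $k$-set into one fiber with probability at most $k\binom ktk^{-t}\le1/2$. So there are $H$ maps such that, for every $k$-set, one of them puts fewer than $t$ of its points in each fiber.

Intersect every fiber of these maps with every member of a $t$-separating family from the first paragraph. Given $P$ and $Q$, choose a suitable map and separate them inside each of its fibers. The sets so chosen are pairwise disjoint. The resulting family has $O(kH\,t^3\log n)=O(k^2\log^5n)$ members. ∎

## Appendix F. Proof of Lemma 5

We first discard the forms that take noninteger values. We then use the packing argument for the null space property from [15].

Let $Y$ consist of one serving point for each pattern with at most $k$ nonzero symbols. At each $y\in Y$, all but at most $k$ of the values $v_i(y)$ lie in $\{0,1\}$. Choose $Y_0\subseteq Y$ with $|Y_0|\le r+1$ and the same affine hull as $Y$. Discard the at most $k(r+1)$ indices $i$ for which $v_i$ takes a value outside $\{0,1\}$ on $Y_0$.

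While some remaining index $i$ and some $y\in Y$ satisfy $v_i(y)\notin\mathbb Z$, record the pair $(i,y)$ and discard all indices with a noninteger value at $y$. Each step discards at most $k$ indices. Let $(i_1,y^1),\dots,(i_m,y^m)$ be the recorded pairs, so that $m\le n$.

The $2^m$ subset sums of $v_{i_1},\dots,v_{i_m}$ are distinct functions on $Y$. Indeed, if $p$ is the first position at which two subsets differ, the difference of their sums is not an integer at $y^p$. Each sum is determined on $Y$ by its values on $Y_0$, and these lie in $\{0,\dots,n\}$. Hence $m\le(r+1)\log_2(n+1)$.

The hypothesis on $k$ forces $n\ge16$. So the set $D$ of remaining indices satisfies

$$|D|\ge n-k(r+1)\big(1+\log_2(n+1)\big)\ge n-2k(r+1)\log_2n.$$

If $|D|<n/2$, then $r+1>n/(4k\log_2n)\ge\frac14k\log_2n$, and we are done. Assume from now on that $|D|\ge n/2$.

For $i\in D$, let $a_i=2v_i-1$, regarded as a function on $Y$. Since $v_i$ is integer-valued on $Y$, the symbol $-$ forces $a_i\ge1$, the symbol $+$ forces $a_i\le-1$, and the symbol $0$ forces $|a_i|=1$. Suppose $\sum_{i\in D}\eta_ia_i=0$, and let $S\subseteq D$ with $|S|\le k$. Assign $-$ to the indices of $S$ with $\eta_i\ge0$, assign $+$ to the other indices of $S$, and assign $0$ elsewhere. Evaluating at the serving point gives

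$$\|\eta_S\|_1\le\|\eta_{D\setminus S}\|_1. \tag{14}$$

The span of the $a_i$ has dimension at most $r+1$. Give it the norm

$$\|h\|_*=\min\Big\{\|\omega\|_1:\ h=\sum_{i\in D}\omega_ia_i\Big\}.$$

Put $t=\lfloor k/2\rfloor$. For a $t$-set $T\subseteq D$, let $h_T=\sum_{i\in T}a_i$, so that $\|h_T\|_*\le t$. Suppose $h_T-h_{T'}=\sum\omega_ia_i$. Apply (14) to $\eta=\mathbf 1_T-\mathbf 1_{T'}-\omega$ and $S=T\triangle T'$. This gives $|S|-\|\omega_S\|_1\le\|\omega_{D\setminus S}\|_1$, and therefore

$$\|h_T-h_{T'}\|_*\ge|T\triangle T'|.$$

Proposition 2 now yields at least $(|D|/4t)^{t/2}$ points in the ball of radius $t$ whose pairwise distances exceed $t$. The balls of radius $t/2$ around them are disjoint and lie in the ball of radius $3t/2$. Comparing volumes, there are at most $3^{r+1}$ such points. Since $|D|/(4t)\ge n/(4k)\ge\sqrt n$ and $t\ge k/3$,

$$(r+1)\log_23\ge\frac{k}{12}\log_2n.$$

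The result follows from $12\log_23<20$. ∎
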